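\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Small-time global exact controllability of degenerate parabolic equations to the ground state via bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all the initial states that a scalar bilinear control $p\in L^2(0,T)$ can steer to the ground state solution of
\begin{equation*}
u_t-(x^{\alpha}u_x)_x+p(t)x^{2-\alpha}u=0,\qquad t>0,\ x\in(0,1),
\end{equation*}
with a Dirichlet condition at $x=1$ and the usual condition at $x=0$. For every $\alpha\in[0,2)$ and every $T>0$, a state $u_0\in L^2(0,1)$ can be driven exactly onto the positive ground state solution at time $T$ if and only if $u_0>0$ on a set of positive measure. The control can be taken of norm at most $Ke^{C/T}$, where $C$ depends only on $\alpha$ and $K$ on $\alpha$ and $u_0$. Earlier results required $\alpha<3/2$ and were either local or valid in large time. We also identify the states that can be steered to the second eigensolution, and we show that a state which can be steered to a given eigensolution in some time can be steered to it in every time. The main tool is a rapidly oscillating control that reproduces a long evolution on a short time interval.

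\medskip\noindent\textbf{Keywords:} exact controllability, bilinear control, degenerate parabolic equations, small time, sign changes
\end{abstract}

\section{Introduction}

Diffusion operators whose coefficient vanishes at the boundary have a control theory of their own. For additive controls the model case is well understood: the parabolic equation associated with $(x^\alpha u_x)_x$ is null controllable in any time as long as $\alpha<2$ (see \cite{cmv}). Less is known when the control is a single function of time that multiplies the state. This paper deals with the problem
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
u_t-\left(x^{\alpha} u_x\right)_x+p(t)x^{2-\alpha}u=0,& (t,x)\in (0,\infty)\times(0,1),\\[1mm]
u(t,1)=0,\quad\left\{\begin{array}{ll} u(t,0)=0& \mbox{if }\alpha\in[0,1),\\
\left(x^{\alpha}u_x\right)(t,0)=0& \mbox{if }\alpha\in[1,2),\end{array}\right.\\[3mm]
u(0,x)=u_0(x),
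\end{array}
\right.
\end{equation}
which is an instance of the abstract bilinear system
\begin{equation}\label{abs}
u'(t)+Au(t)+p(t)Bu(t)=0,\qquad u(0)=u_0,
\end{equation}
in a Hilbert space $X$.

By a theorem of Ball, Marsden and Slemrod \cite{bms}, the states attainable from $u_0$ form a set with empty interior when $B$ is bounded and $X$ is infinite dimensional. One therefore aims at distinguished trajectories, such as the \emph{eigensolutions} $\psi_j(t)=e^{-\lambda_jt}\varphi_j$, where $(\lambda_j,\varphi_j)$ are the eigenpairs of $A$. The first of them is the \emph{ground state solution}. Cannarsa and Urbani \cite{cu} proved that \eqref{eq} is locally superexponentially stabilizable to $\psi_1$ for $\alpha\in[0,3/2)$: given $\rho>0$, every $u_0$ close enough to $\varphi_1$ has a control for which
\begin{equation}\label{super}
\|u(t)-\psi_1(t)\|\le Me^{-\rho e^{\omega t}-\lambda_1t},\qquad t\ge0.
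\end{equation}
For the same values of $\alpha$, Alabau-Boussouira, Cannarsa and Urbani \cite{acu} replaced \eqref{super} by local exact controllability. We shall need the following case of their abstract result.

\begin{thm}[{\cite[Theorems 1.1 and 1.2]{acu}}]\label{acu}
Let $A$ be self-adjoint on $X$, bounded below and with compact resolvent. Let $\lambda_1\le\lambda_2\le\dots$ be its eigenvalues and $\{\varphi_k\}$ an associated orthonormal basis. Let $B$ be bounded, let $j\in\NN^*$, and assume that there are $\gamma,c_0>0$ such that, for all $k\in\NN^*$,
\begin{equation}\label{hyp}
\sqrt{\lambda_{k+1}-\lambda_1}-\sqrt{\lambda_k-\lambda_1}\ge\gamma,\qquad
|\langle B\varphi_j,\varphi_k\rangle|\ge\frac{c_0}{(1+\lambda_k-\lambda_1)^2}.
\end{equation}
Then there is $\Gamma>0$ with the following property. If $T\in(0,1]$ and $\|u_0-\varphi_j\|<e^{-\Gamma/T}$, then the solution of \eqref{abs} satisfies $u(T)=\psi_j(T)$ for some $p$ with $\|p\|_{L^2(0,T)}\le\Gamma$. The constant $\Gamma$ depends only on $\gamma$, $c_0$ and on upper bounds for $\|B\|$ and $\lambda_j-\lambda_1$.
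\end{thm}

The last assertion is read off the explicit constants in \cite{acu}, applied to $A-\lambda_j$. A short proof of a local result of this kind for the heat equation is given in \cite{m}.

Away from $\varphi_1$, the best results we know for \eqref{eq} are the semi-global ones of \cite[Theorems 1.4 and 1.5]{acu}. They steer $u_0$ to $\psi_1$ if $\langle u_0,\varphi_1\rangle$ is close to $1$, and to $\langle u_0,\varphi_1\rangle\psi_1$ if $\langle u_0,\varphi_1\rangle\ne0$, in a large time that depends on $u_0$. For a nonlinear heat equation on the circle, Duca, Pozzoli and Urbani \cite{dpu} reach the ground state in any time from strictly positive $H^3$ data, with five scalar controls. Sign-changing states are treated in \cite{cfk,fnt}, where the controllability is approximate and the control depends on both $t$ and $x$.

Our purpose is to solve the problem of reaching $\psi_1$ for \eqref{eq} completely. We prove that, \emph{for all $\alpha\in[0,2)$ and all $T>0$, a state $u_0\in L^2(0,1)$ can be steered to $\psi_1(T)$ at time $T$ if and only if it is positive on a set of positive measure}. Here $\varphi_1>0$, so the maximum principle is the only obstruction. Switching the control off at time $T$, we obtain $u(t)=\psi_1(t)$ for all $t\ge T$ in place of \eqref{super}. To our knowledge the result is new even for the heat equation, $\alpha=0$.

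We also show that there is no minimal time for reaching any eigensolution, and that $\psi_2$ (taken positive near $0$) can be reached exactly from those $u_0$ that take positive values to the left of negative ones. The analogous sign condition is necessary for every $j$, but it is not sufficient for odd $j\ge3$. We do not describe the controllable states explicitly for $j\geq3$.

The proof has three parts.
\begin{enumerate}
\item We verify \eqref{hyp} for all $\alpha<2$, also after adding a multiple of $x^{2-\alpha}$ to $A$. The formula for $\langle B\varphi_1,\varphi_k\rangle$ found in \cite{cu} is extended by a multiplier identity, which avoids the boundary terms responsible for the restriction $\alpha<3/2$.
\item We show that the control can approximately multiply the state by $e^{bx^{2-\alpha}}$ and truncate it to any interval $(0,\ell)$. Together, these operations isolate the sign of $u_0$ at any Lebesgue point.
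\item We approximate any controlled evolution, however long, by one of arbitrarily short duration, with explicit bounds.
\end{enumerate}
The last two parts owe much to Beauchard and Pozzoli \cite{bp}, who used a quadratic potential to generate dilations, and dilations to contract time, for Schr\"odinger equations on $\RR^d$. The underlying change of variables is a form of the classical Appell, or lens, transformation. Its link with moving domains was exploited in quantum control in \cite{b,djt}. On a bounded interval a dilation moves the boundary, so the accelerated evolution is no longer the one we wish to reproduce. We deal with this by bringing the dilated interval back to $(0,1)$ many times, which restores the Dirichlet condition in the limit. This device is suggested by Kato's product formula for a semigroup and a projection \cite{k}, although our proof is direct.

Section 2 contains the functional setting, the local result and a lemma on sign changes. The main theorems are stated and proved in Section 3.

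\section{Preliminaries}

Throughout, $\alpha\in[0,2)$, $I=(0,1)$, $X=L^2(I;\RR)$, and
\begin{equation*}
\beta=2-\alpha,\qquad \mu(x)=x^{\beta},\qquad Gu=xu_x+\tfrac12u .
\end{equation*}
We identify a bounded function with the corresponding multiplication operator.

\subsection{Weak and strong degeneracy}

Let $V$ be the space of all $u\in X$ that are locally absolutely continuous on $(0,1]$ and satisfy $x^{\alpha/2}u_x\in X$ and $u(1)=0$. In the weakly degenerate case $\alpha<1$ we require in addition $u(0)=0$. Set $\|u\|_V=\|x^{\alpha/2}u_x\|$ and
\begin{equation*}
D(A)=\{u\in V:\ x^\alpha u_x\in H^1(I)\},\qquad Au=-(x^\alpha u_x)_x .
\end{equation*}
In the strongly degenerate case $\alpha\ge1$, every $u\in D(A)$ satisfies $(x^\alpha u_x)(0)=0$.

The following facts hold for all $\alpha\in[0,2)$; see \cite{acf,cmv} and \cite[Section 2]{cu}. The operator $A$ is self-adjoint and positive, its resolvent is compact, $D(A^{1/2})=V$, and
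\begin{equation}\label{green}
\lim_{x\to0}x^\alpha u_xv=0,\qquad \langle Au,v\rangle=\int_0^1x^\alpha u_xv_x\,dx\qquad (u\in D(A),\ v\in V).
\end{equation}
Let $\nu=|1-\alpha|/\beta$ and let $j_{\nu,k}$ be the positive zeros of the Bessel function $J_\nu$. The eigenpairs of $A$ are
\begin{equation*}
\lambda_k=\frac{\beta^2}{4}j_{\nu,k}^2,\qquad \varphi_k(x)=c_k\,x^{(1-\alpha)/2}J_\nu\big(j_{\nu,k}x^{\beta/2}\big),
\end{equation*}
where $c_k>0$ is such that $\|\varphi_k\|=1$. Thus $\varphi_k$ is bounded, is positive near $0$, and has exactly $k-1$ zeros in $I$, all simple. Moreover, $\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\to\beta\pi/2$.

For $p\in L^2(0,T)$ we write $u(t)=U_p(t)u_0$ for the mild solution of \eqref{eq}. Duhamel's formula and Gronwall's lemma show that $\|U_p(t)\|\le \exp\|p\|_{L^1(0,t)}$ and that $U_p(T)$ depends continuously on $p$ for the $L^1$ norm. Put
\begin{equation*}
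W(t_0,t_1)=H^1(t_0,t_1;X)\cap L^2(t_0,t_1;D(A)).
\end{equation*}
Since $p\mu u\in L^2(0,T;X)$, maximal regularity gives $u\in W(\varepsilon,T)$ for $0<\varepsilon<T$. If $u_0\in V$, then $u\in W(0,T)$ and
\begin{equation}\label{maxreg}
\|Au\|_{L^2(0,T;X)}\le\|u_0\|_V+\|p\mu u\|_{L^2(0,T;X)}.
\end{equation}
For the same reason $U_p(T)$ is bounded from $X$ to $V$, hence compact on $X$, when $T>0$.

The operator $G$ is bounded from $V$ to $X$, because $x\le x^{\alpha/2}$ on $I$.

\begin{prop}\label{ident}
The following identities hold.
\begin{enumerate}
\item For $u,v\in V$,
\begin{equation}\label{skew}
\langle Gu,v\rangle+\langle u,Gv\rangle=0,\qquad \langle Gu,\mu v\rangle+\langle \mu u,Gv\rangle=-\beta\langle\mu u,v\rangle .
\end{equation}
\item For $b\in\RR$, the operators $\mu$ and $e^{b\mu}$ are bounded on $V$ and on $D(A)$. For $u\in D(A)$,
\begin{equation}\label{conj}
A(\mu u)=\mu Au-2\beta Gu,\qquad A(e^{b\mu}u)=e^{b\mu}\big(Au-2\beta b\,Gu-\beta^2b^2\mu u\big).
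\end{equation}
\item For $u,v\in D(A)$,
\begin{equation}\label{rellich}
u_x(1)v_x(1)=\beta\langle Au,v\rangle-\langle Au,Gv\rangle-\langle Av,Gu\rangle .
\end{equation}
In particular, $|u_x(1)|\le C\|Au\|$ with $C$ depending only on $\alpha$.
\end{enumerate}
\end{prop}

\begin{proof}
If $F'$ and $F/x$ are both integrable on $I$, then $F$ has a limit at $0$ and this limit is zero. We use this observation twice.

1. The function $F=xuv$ satisfies $F'=vGu+uGv\in L^1(I)$ and $F/x\in L^1(I)$. So it vanishes at both endpoints. Hence $\int_0^1F'\,dx=0$ and $\int_0^1\mu F'\,dx=-\int_0^1\mu_xF\,dx=-\beta\langle\mu u,v\rangle$.

2. We have $x^\alpha\mu_x=\beta x$ and $x^\alpha\mu_x^2=\beta^2\mu$. The second relation gives boundedness on $V$. The formulas follow pointwise from the Leibniz rule, and they give boundedness on $D(A)$.

3. Take $F=x^{1+\alpha}u_xv_x=x^{1-\alpha}(x^\alpha u_x)(x^\alpha v_x)$. Then $F/x\in L^1(I)$ and
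\begin{equation*}
F'=(1-\alpha)x^\alpha u_xv_x-xv_xAu-xu_xAv\in L^1(I).
\end{equation*}
Integrating over $I$ and using \eqref{green}, we get \eqref{rellich}. The bound follows from $\|u\|+\|Gu\|\le C\|Au\|$.
\end{proof}

\subsection{Local controllability}

For $\sigma\in\RR$, let $(\lambda_k^\sigma,\varphi_k^\sigma)$ be the normalized eigenpairs of $A+\sigma\mu$. The eigenvalue equation is regular on $(0,1]$. Hence $(\varphi_k^\sigma)_x(1)\ne0$ and all eigenvalues are simple. By the min-max principle, $|\lambda_k^\sigma-\lambda_k^{\sigma'}|\le|\sigma-\sigma'|$. By simplicity, we may choose $\sigma\mapsto\varphi_k^\sigma\in X$ continuous, with $\varphi_k^0=\varphi_k$.

\begin{prop}\label{local}
Let $j\in\NN^*$ and let $J\subset\RR$ be a compact interval. Theorem \ref{acu} applies to $A+\sigma\mu$ and $B=\mu$ for all $\sigma\in J$, with a constant $\Gamma$ independent of $\sigma\in J$.
\end{prop}

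\begin{proof}
We have $\lambda_k^\sigma-\lambda_1^\sigma=\lambda_k+O(1)$ uniformly on $J$. Therefore the differences in the first condition of \eqref{hyp} tend to $\beta\pi/2$ uniformly on $J$. Each of them is positive and continuous in $\sigma$, so they have a common positive lower bound.

Set $m_{ik}=\langle\mu\varphi_i^\sigma,\varphi_k^\sigma\rangle$ and $g_{ik}=\langle G\varphi_i^\sigma,\varphi_k^\sigma\rangle=-g_{ki}$. By \eqref{conj},
\begin{equation*}
(A+\sigma\mu)(\mu\varphi_i^\sigma)=\lambda_i^\sigma\mu\varphi_i^\sigma-2\beta G\varphi_i^\sigma,
\qquad\mbox{so that}\qquad
(\lambda_k^\sigma-\lambda_i^\sigma)m_{ik}=-2\beta g_{ik}.
\end{equation*}
By \eqref{skew},
\begin{equation*}
\langle A\varphi_i^\sigma,G\varphi_k^\sigma\rangle+\langle A\varphi_k^\sigma,G\varphi_i^\sigma\rangle=(\lambda_k^\sigma-\lambda_i^\sigma)g_{ik}+\beta\sigma m_{ik}.
\end{equation*}
Thus \eqref{rellich} becomes
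\begin{equation}\label{coupling}
(\varphi_i^\sigma)_x(1)\,(\varphi_k^\sigma)_x(1)=\beta\lambda_k^\sigma\delta_{ik}+\Big(\frac{(\lambda_k^\sigma-\lambda_i^\sigma)^2}{2\beta}-2\beta\sigma\Big)m_{ik}.
\end{equation}
For $i=k$, this shows that the positive number $|(\varphi_k^\sigma)_x(1)|^2$ is continuous in $\sigma$ and tends to infinity with $k$, uniformly on $J$. Hence it has a positive lower bound independent of $k$ and of $\sigma\in J$. For $i=j\ne k$, formula \eqref{coupling} then yields the second condition of \eqref{hyp} with a uniform constant. Finally, $m_{jj}$ is positive and continuous in $\sigma$.
\end{proof}

\subsection{Sign changes}

\begin{dfn}\label{sigma}
We denote by $\Sigma_j$ the set of all $f\in X$ that have Lebesgue points $x_1<\dots<x_j$ in $I$ with $(-1)^{i-1}f(x_i)>0$ for $i=1,\dots,j$.
\end{dfn}

Equivalently, there are disjoint compact intervals $J_1,\dots,J_j\subset I$, ordered from left to right, such that
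\begin{equation}\label{intervals}
(-1)^{i-1}\int_{J_i}f\,dx>0,\qquad i=1,\dots,j.
\end{equation}
Hence $\Sigma_j$ is open in $X$. It contains $\varphi_j$, and $\Sigma_1$ consists of the functions that are positive on a set of positive measure. The next lemma is Sturm's classical principle. We include a proof that covers the degenerate case.

\begin{lem}\label{sturm}
If $p\in L^2(0,T)$ and $U_p(T)f\in\Sigma_j$, then $f\in\Sigma_j$.
\end{lem}

\begin{proof}
We must show that the closed set $X\setminus\Sigma_j$ is invariant under $U_p(T)$. Approximating $p$ by step functions, we reduce to a constant control $\sigma$. By the exponential formula, it then suffices to prove invariance under $(1+\tau(A+\sigma\mu))^{-1}$ for $\tau>0$ with $\tau|\sigma|<1$.

Let $u+\tau(A+\sigma\mu)u=f$ with $u\in D(A)\cap\Sigma_j$, and let $x_1<\dots<x_j$ be associated with $u$. Let $O_i$ be the component of $\{x\in I:u(x)\ne0\}$ that contains $x_i$. These intervals are disjoint and ordered, and $u\one_{O_i}\in V$. Testing the equation with this function, we find
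\begin{equation*}
\int_{O_i}fu\,dx\ge(1-\tau|\sigma|)\int_{O_i}u^2\,dx>0 .
\end{equation*}
So $(-1)^{i-1}f>0$ on a subset of $O_i$ of positive measure, and $f\in\Sigma_j$.
\end{proof}

\section{Main result}

\begin{thm}\label{main}
Let $\alpha\in[0,2)$ and $u_0\in L^2(0,1)$. The following are equivalent for problem \eqref{eq}.
\begin{itemize}
\item[(a)] $u_0>0$ on a set of positive measure.
\item[(b)] For every $T>0$ there is $p\in L^2(0,T)$ such that $u(T)=\psi_1(T)$.
\item[(c)] There is $p\in L^2_{loc}([0,\infty))$ such that $e^{\lambda_1t}\|u(t)-\psi_1(t)\|\to0$ as $t\to\infty$.
\end{itemize}
When they hold, the controls in {\rm(b)} can be chosen so that
\begin{equation}\label{cost}
\|p\|_{L^2(0,T)}\le Ke^{C/T},
\end{equation}
where $C$ depends only on $\alpha$, and $K$ only on $\alpha$ and $u_0$.
\end{thm}

This is the case $j=1$ of a statement about all eigensolutions. Define
\begin{equation*}
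\CC_j=\{f\in X:\ U_p(T)f=c\,\varphi_j\mbox{ for some }T>0,\ c>0,\ p\in L^2(0,T)\}.
\end{equation*}

\begin{thm}\label{main2}
Let $\alpha\in[0,2)$ and $j\in\NN^*$.
\begin{enumerate}
\item For $u_0\in X$, the following are equivalent:
\begin{itemize}
\item[$(a_j)$] $u_0\in\CC_j$;
\item[$(b_j)$] for every $T>0$ there is $p\in L^2(0,T)$ such that $u(T)=\psi_j(T)$;
\item[$(c_j)$] there is $p\in L^2_{loc}([0,\infty))$ such that $e^{\lambda_jt}\|u(t)-\psi_j(t)\|\to0$ as $t\to\infty$.
\end{itemize}
When they hold, the controls in $(b_j)$ can be chosen to satisfy \eqref{cost}, with $C=C(\alpha,j)$ and $K=K(\alpha,j,u_0)$.
\item The set $\CC_j$ is open, and $\varphi_j\in\CC_j\subset\Sigma_j$. Moreover, $\CC_1=\Sigma_1$ and $\CC_2=\Sigma_2$, whereas $\CC_j\ne\Sigma_j$ for odd $j\ge3$.
\end{enumerate}
\end{thm}

\subsection{The controllable sets}

By definition, $\CC_j$ is invariant under multiplication by positive numbers, and
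\begin{equation}\label{back}
U_p(T)f\in\CC_j\quad\Longrightarrow\quad f\in\CC_j.
\end{equation}
By Proposition \ref{local} with $\sigma=0$, it contains a neighborhood of $c\varphi_j$ for each $c>0$. Since the operators $U_p(T)$ are continuous, $\CC_j$ is open. Lemma \ref{sturm} gives $\CC_j\subset\Sigma_j$.

We first remove the constant $c$ from the definition. To do so we move along a path of eigenfunctions, in the spirit of the paths of steady states in \cite{ct}.

\begin{lem}\label{amplitude}
If $f\in\CC_j$, there are $S\ge1$ and $q\in L^2(0,S)$ such that $U_q(S)f=\varphi_j$.
\end{lem}

\begin{proof}
The form $\langle\mu u,u\rangle$ is positive definite on the span of $\varphi_1,\dots,\varphi_j$. By the min-max principle, there is $\sigma_*<0$ with $\lambda_j^{\sigma_*}<0$. Let $\Gamma$ be given by Proposition \ref{local} for $J=[\sigma_*,0]$. Choose $0=\sigma_0>\dots>\sigma_N=\sigma_*$ such that $\|\varphi_j^{\sigma_i}-\varphi_j^{\sigma_{i+1}}\|<e^{-\Gamma}$ for all $i<N$.

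A control $p$ for $A+\sigma\mu$ is the control $p+\sigma$ for $A$. Hence each of $\varphi_j^{\sigma_i}$, $\varphi_j^{\sigma_{i+1}}$ can be steered in time $1$ to a positive multiple of the other. We can therefore steer $f$ to $c_1\varphi_j^{\sigma_*}$, and $\varphi_j^{\sigma_*}$ to $c_2\varphi_j$, for some $c_1,c_2>0$. Between these two stages we apply the constant control $\sigma_*$ for a time $t_1$. After them we apply the zero control for a time $t_2$. The final state is
\begin{equation*}
c_1c_2\exp\big(|\lambda_j^{\sigma_*}|t_1-\lambda_jt_2\big)\varphi_j ,
\end{equation*}
which equals $\varphi_j$ for suitable $t_1,t_2\ge1$.
\end{proof}

We call a bounded operator $P$ on $X$ \emph{admissible} if, for all $j$ and $f$, the condition $Pf\in\CC_j$ implies $f\in\CC_j$. Each $U_p(T)$ is admissible by \eqref{back}, and so is any product of admissible operators. The approximations in the next proof are parabolic versions of those in \cite[Proposition 21]{bp}. The truncation is an effect of the boundary.

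\begin{prop}\label{cut}
For all $b\in\RR$ and $\ell\in(0,1)$, the operator $\one_{(0,\ell)}e^{b\mu}$ is admissible.
\end{prop}

\begin{proof}
\emph{Step 1: weak limits.} Let $P_n$ be admissible and suppose that $P_nf\rightharpoonup Pf$ for all $f\in X$. If $Pf\in\CC_j$, choose $p$, $T$ and $c>0$ with $U_p(T)Pf=c\varphi_j$. Since $U_p(T)$ is compact, $U_p(T)P_nf\to c\varphi_j$ strongly. So $U_p(T)P_nf\in\CC_j$ for large $n$, and $f\in\CC_j$. Hence $P$ is admissible.

\emph{Step 2: exponential weights.} The constant control $-b/\tau$ on $(0,\tau)$ gives the operator $e^{-\tau A+b\mu}$, whose norm is at most $e^{|b|}$. For $f\in C_c^\infty(I)$, Duhamel's formula yields
\begin{equation*}
\|e^{-\tau A+b\mu}f-e^{b\mu}f\|\le\tau e^{|b|}\int_0^1\|A(e^{sb\mu}f)\|\,ds .
\end{equation*}
By density, $e^{-\tau A+b\mu}\to e^{b\mu}$ strongly as $\tau\to0$. So $e^{b\mu}$ is admissible for every $b\in\RR$.

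\emph{Step 3: dilations.} Let $\theta=-\log\ell>0$ and, for $\tau>0$, let $d=\theta/(2\beta\tau)$. By Step 2, both
\begin{equation*}
Q_\tau=e^{-d\mu}e^{-\tau(A+\beta^2d^2\mu)}e^{d\mu}\qquad\mbox{and}\qquad
Q_\tau^*=e^{d\mu}e^{-\tau(A+\beta^2d^2\mu)}e^{-d\mu}
\end{equation*}
are admissible. Let $f\in C_c^\infty(I)$, extended by zero. By \eqref{conj}, the function $w(s)=e^{-d\mu}e^{-s\tau(A+\beta^2d^2\mu)}e^{d\mu}f$ solves
\begin{equation*}
w'+\tau Aw=\theta Gw,\qquad w(0)=f,\qquad w(1)=Q_\tau f.
\end{equation*}
The function $z(s,x)=e^{\theta s/2}f(e^{\theta s}x)$ belongs to $C_c^\infty(I)$ for each $s\ge0$, and it solves $z'=\theta Gz$ with $z(0)=f$. Since $A\ge0$ and $G$ is skew-symmetric on $V$, the energy estimates for $w$ and $w-z$ give
\begin{equation*}
\|w(1)\|\le\|f\|,\qquad \|w(1)-z(1)\|\le\tau\int_0^1\|Az(s)\|\,ds .
\end{equation*}
Consequently $Q_\tau\to D_\ell$ strongly and $Q_\tau^*\to D_\ell^*$ weakly as $\tau\to0$, where
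\begin{equation*}
(D_\ell f)(x)=\ell^{-1/2}f(x/\ell)\one_{(0,\ell)}(x),\qquad (D_\ell^*f)(x)=\ell^{1/2}f(\ell x).
\end{equation*}
By Step 1, both operators are admissible. Hence so is $D_\ell D_\ell^*e^{b\mu}=\one_{(0,\ell)}e^{b\mu}$.
\end{proof}

\subsection{The first two eigensolutions}

\begin{lem}\label{laplace}
Let $x_0\in I$ be a Lebesgue point of $f\in X$, and let $m\in\{0,1\}$. Let $\phi$ be bounded and measurable on $(0,x_0)$, with $\phi(x)/(x_0-x)^m\to c$ as $x\uparrow x_0$. Then
\begin{equation*}
\lim_{b\to+\infty}b^{m+1}e^{-b\mu(x_0)}\int_0^{x_0}e^{b\mu}f\phi\,dx=\frac{c\,f(x_0)}{\mu_x(x_0)^{m+1}} .
\end{equation*}
\end{lem}

\begin{proof}
There are $\kappa,C>0$ such that $\mu(x_0)-\mu(x_0-r)\ge2\kappa r$ and $|\phi(x_0-r)|\le Cr^m$ for $0<r<x_0$. If $f$ is replaced by the constant $f(x_0)$, the claim follows from the substitution $x=x_0-r/b$ and dominated convergence. The error made in this replacement is at most a constant times
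\begin{equation*}
b\int_0^{x_0}e^{-\kappa br}H'(r)\,dr=be^{-\kappa bx_0}H(x_0)+\kappa b^2\int_0^{x_0}e^{-\kappa br}H(r)\,dr,
\end{equation*}
where $H(r)=\int_{x_0-r}^{x_0}|f-f(x_0)|\,dx$. This tends to zero because $H(r)=o(r)$ as $r\to0$.
\end{proof}

\begin{prop}\label{onetwo}
We have $\CC_1=\Sigma_1$ and $\CC_2=\Sigma_2$.
\end{prop}

\begin{proof}
We first observe that
\begin{equation}\label{modes}
\langle g,\varphi_k\rangle=0\ \mbox{ for }k<j,\quad \langle g,\varphi_j\rangle>0\qquad\Longrightarrow\qquad g\in\CC_j .
\end{equation}
Indeed, for such $g$ we have $e^{\lambda_jt}e^{-tA}g\to\langle g,\varphi_j\rangle\varphi_j$ as $t\to\infty$. So $e^{-tA}g\in\CC_j$ for large $t$, and \eqref{back} applies.

Let $f\in\Sigma_1$, and let $\ell\in I$ be a Lebesgue point with $f(\ell)>0$. By Lemma \ref{laplace}, $\int_0^\ell e^{b\mu}f\varphi_1\,dx>0$ for large $b$. Then $\one_{(0,\ell)}e^{b\mu}f\in\CC_1$ by \eqref{modes}, and $f\in\CC_1$ by Proposition \ref{cut}.

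For $j=2$ we use the ratio $R=\varphi_2/\varphi_1$. The eigenvalue equations and orthogonality give
\begin{equation*}
x^\alpha\varphi_1^2R_x=(\lambda_2-\lambda_1)\int_x^1\varphi_1\varphi_2\,dy=-(\lambda_2-\lambda_1)\int_0^x\varphi_1\varphi_2\,dy .
\end{equation*}
Since $\varphi_2$ is positive to the left of its zero and negative to the right, $R_x<0$ on $I$.

Let $f\in\Sigma_2$, with Lebesgue points $x_1<x_2$ such that $f(x_1)>0>f(x_2)$. Set
\begin{equation*}
F(x)=\int_0^xe^{b\mu}f\varphi_1\,dy,\qquad \phi=\varphi_2-R(x_1)\varphi_1=(R-R(x_1))\varphi_1 .
\end{equation*}
The function $\phi$ is bounded, $\phi(x_1)=0$ and $\phi_x(x_1)<0$. By Lemma \ref{laplace}, we can fix $b$ so large that
\begin{equation*}
F(x_1)>0>F(x_2),\qquad\int_0^{x_1}e^{b\mu}f\phi\,dx>0 .
\end{equation*}
Let $\ell$ be the first zero of $F$ in $(x_1,x_2)$, and put $g=\one_{(0,\ell)}e^{b\mu}f$. Then $\langle g,\varphi_1\rangle=F(\ell)=0$. An integration by parts, in which both boundary terms vanish, gives
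\begin{align*}
\langle g,\varphi_2\rangle=\langle g,\phi\rangle
&=\int_0^{x_1}e^{b\mu}f\phi\,dx+\int_{x_1}^\ell F_x\,(R-R(x_1))\,dx\\
&=\int_0^{x_1}e^{b\mu}f\phi\,dx-\int_{x_1}^\ell FR_x\,dx>0 .
\end{align*}
Thus $g\in\CC_2$ by \eqref{modes}, and $f\in\CC_2$ by Proposition \ref{cut}. The inclusions $\CC_j\subset\Sigma_j$ are already known.
\end{proof}

\subsection{Contraction of time}

So far we have no bound on the control time. The following estimate shows that none is needed.

\begin{prop}\label{contract}
For every $M\ge1$ there is $K_0=K_0(\alpha,M)$ with the following property. Let $0<T\le1\le S\le M$, let $\|q\|_{L^2(0,S)}\le M$, and let $n\ge K_0T^{-2}$ be an integer. Then there is a control $p$ with $\|p\|_{L^2(0,T)}\le K_0n^2T^{-4}$ such that
\begin{equation}\label{approx}
|\langle U_p(T)f-U_q(S)f,g\rangle|\le K_0n^{-1/8}\|f\|\,\|g\|_V\qquad(f\in X,\ g\in V).
\end{equation}
\end{prop}

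\begin{proof}
In this proof $K$ denotes constants that depend only on $\alpha$ and $M$. We assume $n\ge16M^5T^{-2}$ and, by density, $f\in V$.

\emph{Step 1: the control.} Let $\Lambda=S/T\ge1$, and define on $[0,T]$
\begin{equation*}
\eta(t)=1+(\Lambda-1)\Big(1-\cos\frac{2\pi nt}{T}\Big),\qquad s(t)=\int_0^t\eta,\qquad L=\eta^{1/\beta},\qquad b=\frac{L'}{2\beta L}=\frac{\eta'}{2\beta^2\eta}.
\end{equation*}
Then $1\le\eta\le2\Lambda$. At the times $t=iT/n$, $0\le i\le n$, we have $L=1$, $b=0$ and $s=iS/n$. We choose
\begin{equation}\label{control}
p(t)=\beta^2b(t)^2-b'(t)+\eta(t)^2q(s(t)).
\end{equation}
We have $b^2+|b'|\le K\Lambda^2n^2T^{-2}$ and $\int_0^T\eta^4q(s(t))^2\,dt\le(2\Lambda)^3M^2$. This gives the bound for $p$.

\emph{Step 2: a moving interval.} Let $u(t)=U_p(t)f$ and $w=e^{-b\mu}u\in W(0,T)$. By \eqref{conj} and \eqref{control},
\begin{equation*}
w_t+Aw-\frac{L'}{L}Gw+\eta^2q(s(t))\mu w=0 .
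\end{equation*}
Define $v$ on $[0,S]\times(0,\infty)$ by
\begin{equation*}
w(t,x)=L(t)^{1/2}\,v(s(t),L(t)x)\quad(x\in I),\qquad v(s(t),y)=0\quad(y\ge L(t)).
\end{equation*}
Since $w_t$ and $xw_x$ are square integrable and $w(t,1)=0$, we have $v\in H^1(0,S;L^2(0,\infty))$. For almost every $s$, the function $v(s,\cdot)$ is a dilate of an element of $D(A)$, extended by zero. With $y=Lx$,
\begin{equation*}
w_t-\frac{L'}{L}Gw=L^{1/2}\eta\,v_s,\qquad Aw=-L^{1/2}\eta\,(y^\alpha v_y)_y,\qquad \eta\,\mu(x)=y^\beta .
\end{equation*}
Therefore
\begin{equation}\label{moving}
v_s-(y^\alpha v_y)_y+q(s)y^\beta v=0\quad\mbox{for }0<y<L,\qquad v(0)=f,\qquad v(S)=U_p(T)f .
\end{equation}
As $L\ge1$, the restriction of $v$ to $I$ solves problem \eqref{eq} with control $q$, except for the boundary condition at $y=1$. We now show that $v(\cdot,1)$ is small.

\emph{Step 3: energy estimates.} Let $\chi$ be locally Lipschitz on $[0,\infty)$ and constant near $0$. We multiply \eqref{moving} by $\chi^2v$ and integrate by parts, using \eqref{green} and $v=0$ at $y=L$. This gives
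\begin{equation}\label{energy}
\frac12\frac{d}{ds}\int_0^\infty\chi^2v^2\,dy+\int_0^\infty y^\alpha\big((\chi v)_y\big)^2dy=\int_0^\infty\big(y^\alpha\chi_y^2-q\,y^\beta\chi^2\big)v^2\,dy .
\end{equation}
From now on $\chi(y)=\max\{y^{\beta/2}-1,0\}$, so that $y^\alpha\chi_y^2\le\beta^2/4\le1$ and $y^\beta\le2+2\chi^2$. Put
\begin{equation*}
E(s)=\int_0^\infty v^2dy,\quad N(s)=\int_0^\infty y^\alpha v_y^2\,dy,\quad Z(s)=\int_0^\infty\chi^2v^2dy,\quad E^*(s)=\max_{[0,s]}E .
\end{equation*}
On the support of $v$ we also have $y^\beta\le2\Lambda$. Applying \eqref{energy} with the weights $1$ and $\chi$, we obtain
\begin{equation}\label{EZ}
E'+2N\le4|q|(E+Z),\qquad Z'\le2E+4\Lambda|q|Z .
\end{equation}
The key point is that $Z(iS/n)=0$ for every $i$, because $L=1$ at these times. On an interval of length $S/n$, the integral of $4\Lambda|q|$ is at most $4\Lambda M(S/n)^{1/2}\le1$. Gronwall's lemma on each interval $[iS/n,(i+1)S/n]$ thus gives
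\begin{equation*}
Z(s)\le\frac{6S}{n}E^*(s)\le6E^*(s),\qquad 0\le s\le S .
\end{equation*}
The first inequality of \eqref{EZ} now yields $E(s)+2\int_0^sN\le\|f\|^2+28\int_0^s|q|E^*$. A second use of Gronwall's lemma shows that
\begin{equation}\label{bounds}
E^*(S)+\int_0^SN\,ds\le K\|f\|^2,\qquad \max_{[0,S]}Z\le\frac Kn\|f\|^2 .
\end{equation}

\emph{Step 4: the trace at $y=1$.} Let $0<\delta\le1$. For almost every $s$ and all $y\in(1+\delta,1+2\delta)$,
\begin{equation*}
v(s,1)^2\le2v(s,y)^2+4\delta N(s).
\end{equation*}
For these $y$ we have $\chi(y)\ge\frac12(3^{\beta/2}-1)\delta$, by concavity. Averaging in $y$, we get $v(s,1)^2\le K\delta^{-3}Z(s)+4\delta N(s)$. With $\delta=n^{-1/4}$, estimate \eqref{bounds} gives
\begin{equation}\label{trace}
\|v(\cdot,1)\|_{L^2(0,S)}\le Kn^{-1/8}\|f\| .
\end{equation}

\emph{Step 5: duality.} Let $\zeta\in W(0,S)$ solve $\zeta'=A\zeta+q\mu\zeta$ with $\zeta(S)=g$. Then $\langle U_q(S)f,g\rangle=\langle f,\zeta(0)\rangle$. By \eqref{maxreg} and Proposition \ref{ident},
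\begin{equation*}
\|\zeta_y(\cdot,1)\|_{L^2(0,S)}\le K\|g\|_V .
\end{equation*}
Using \eqref{moving}, \eqref{green} and $\zeta(s,1)=0$, we find
\begin{equation*}
\frac{d}{ds}\int_0^1v\zeta\,dy=\int_0^1\big((y^\alpha v_y)_y\,\zeta-v\,(y^\alpha\zeta_y)_y\big)\,dy=-v(s,1)\zeta_y(s,1).
\end{equation*}
Hence
\begin{equation*}
\langle U_p(T)f-U_q(S)f,g\rangle=-\int_0^Sv(s,1)\zeta_y(s,1)\,ds,
\end{equation*}
and \eqref{approx} follows from \eqref{trace}.
\end{proof}

\subsection{An obstruction for higher eigensolutions}

Let $h(x)=x^{1-\alpha}$ if $\alpha<1$, and $h(x)=1$ if $\alpha\ge1$. Then $(x^\alpha h_x)_x=0$, and $2\beta Gh=\kappa h$ for a constant $\kappa>0$. Near $0$, the function $h$ coincides with an element of $D(A)$.

\begin{prop}\label{obstruction}
Let $j\ge3$ be odd. If $f\in\CC_j$ and $-f\notin\Sigma_j$, then $\langle f,h\rangle\ge0$. Consequently, $\CC_j\ne\Sigma_j$.
\end{prop}

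\begin{proof}
Let $p$ steer $f$ to a positive multiple of $\varphi_j$ at time $S$, and set $p=0$ afterwards. For all $t\ge0$ the solution satisfies $u(t)\in\CC_j\subset\Sigma_j$ and, by Lemma \ref{sturm}, $-u(t)\notin\Sigma_j$. If $x_1<\dots<x_j$ are associated with $u(t)$ as in Definition \ref{sigma}, then
\begin{equation}\label{ends}
u(t)\ge0\quad\mbox{a.e. on }(0,x_1)\cup(x_j,1).
\end{equation}
Indeed, since $j$ is odd, a Lebesgue point with a negative value in either interval would give $-u(t)\in\Sigma_j$. In particular, $u_x(t,1)\le0$ for almost every $t$.

Let $b$ be the maximal solution of $b'+\beta^2b^2=p$ with $b(0)=0$, defined on $[0,t^*)$. Set
\begin{equation*}
\zeta(t,x)=h(x)\exp\Big(b(t)\mu(x)-\kappa\int_0^tb\Big).
\end{equation*}
The pointwise formula in \eqref{conj} gives $\zeta_t+(x^\alpha\zeta_x)_x=p\mu\zeta$. Therefore, by \eqref{green},
\begin{equation*}
\frac{d}{dt}\langle u,\zeta\rangle=u_x(t,1)\zeta(t,1)\le0 .
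\end{equation*}
As $\langle u(0),\zeta(0)\rangle=\langle f,h\rangle$, it suffices to prove that $\liminf_{t\uparrow t^*}\langle u(t),\zeta(t)\rangle\ge0$.

Suppose that $t^*=\infty$. For $t\ge S$ we have $b'=-\beta^2b^2$, and global existence forces $0\le b(t)\le b(S)$. So $\zeta$ stays bounded, while $u(t)\to0$ in $X$. The claim follows.

Suppose that $t^*<\infty$. The identity $b(t)=\int_0^tp-\beta^2\int_0^tb^2$ shows that $b(t)\to-\infty$ as $t\uparrow t^*$, and that $|\int_0^tb|\le C(1+|b(t)|)^{1/2}$. Hence $\zeta(t)\to0$ uniformly on $[\delta,1]$ for each $\delta>0$. Choose intervals $J_i$ as in \eqref{intervals} for $u(t^*)$, and let $\delta=\min J_1$. The same intervals work for $u(t)$ when $t$ is close to $t^*$. For such $t$, \eqref{ends} gives $u(t)\ge0$ on $(0,\delta)$. The claim follows again.

Finally, let $f$ be a step function with $j$ steps of alternating signs, the first being positive. Then $f\in\Sigma_j$ and $-f\notin\Sigma_j$. If the second value is sufficiently negative, then $\langle f,h\rangle<0$, so $f\notin\CC_j$.
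\end{proof}

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem \ref{main2}]
The second assertion collects the remarks following \eqref{back} and Propositions \ref{onetwo} and \ref{obstruction}. We turn to the first.

If $(b_j)$ holds, extending the control by zero gives $(c_j)$. If $(c_j)$ holds, then $e^{\lambda_jt}u(t)\to\varphi_j$. So $u(t)\in\CC_j$ for large $t$, and $(a_j)$ follows from \eqref{back}.

Assume $(a_j)$. By Lemma \ref{amplitude}, we can fix $S_0\ge1$ and $q\in L^2(0,S_0)$ with $U_q(S_0)u_0=\varphi_j$. Extend $q$ by zero. Let $K_0$ be given by Proposition \ref{contract} for $M=S_0+1+\|q\|_{L^2}$, and let $\Gamma=\Gamma(\alpha,j)$ be given by Proposition \ref{local} for $\sigma=0$. The constants $K_1,K_2,K_3$ below depend only on $\alpha$, $j$ and $u_0$.

Let $T\in(0,1]$ and $\tau=T/3$. With $S=S_0+\tau$ we have $U_q(S)u_0=\psi_j(\tau)$. On $(0,\tau)$ we use the control of Proposition \ref{contract}, with $\tau$ in place of $T$ and an integer $n\ge K_0\tau^{-2}$ to be chosen. On $(\tau,2\tau)$ we take $p=0$. Then
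\begin{equation*}
u(2\tau)-\psi_j(2\tau)=e^{-\tau A}\big(U_p(\tau)u_0-U_q(S)u_0\big).
\end{equation*}
Since $\|e^{-\tau A}g\|_V\le\tau^{-1/2}\|g\|$ for $g\in X$, estimate \eqref{approx} implies
\begin{equation*}
\|e^{2\lambda_j\tau}u(2\tau)-\varphi_j\|\le K_1\tau^{-1/2}n^{-1/8}.
\end{equation*}
Let $n$ be the least integer greater than $(K_0+K_1^8)\tau^{-4}e^{8\Gamma/\tau}$. Then the right-hand side is less than $e^{-\Gamma/\tau}$. Theorem \ref{acu} provides a control of norm at most $\Gamma$ that steers $e^{2\lambda_j\tau}u(2\tau)$ to $\psi_j(\tau)$ in time $\tau$. Using it on $(2\tau,3\tau)$, we get $u(T)=\psi_j(T)$. Moreover,
\begin{equation*}
\|p\|_{L^2(0,T)}\le K_0n^2\tau^{-4}+\Gamma\le K_2\tau^{-12}e^{16\Gamma/\tau}\le K_3e^{(48\Gamma+1)/T}.
\end{equation*}
For $T>1$, we take the control built for time $1$ and extend it by zero. This proves $(b_j)$ and \eqref{cost}, with $C=48\Gamma+1$ and $K=K_3e^{C}$.
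\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Condition (a) means that $u_0\in\Sigma_1$. Since $\Sigma_1=\CC_1$, the statement is the first assertion of Theorem \ref{main2} for $j=1$.
\end{proof}

\end{document}
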